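# When Decision-Driven Regularization Beats Least Squares

Claude

*Autonomous unpublished manuscript*

### Correctly Specified Gaussian Models with Many Features

**Abstract.** Large-sample theory says that a correctly specified model should be fitted without regard to the decision it feeds. Experiments with decision-driven regularization (DDR) suggest otherwise. We study the question for linear objectives, Gaussian features and noise, a fixed number of outcomes per data point, and a number of features proportional to the sample size. When constraints act on each data point separately, we prove that for almost every true model a suitably tuned DDR has strictly smaller limiting regret than least squares. With a fitted intercept, this holds for every compact feasible set with at least two points. Without one, it holds if and only if the convex hull of the feasible set is not a box. The tuning may require a blending parameter above one, where the program remains convex. The proof rests on an explicit formula for the effect of a small regularization weight, which also holds under joint constraints whenever the limiting optimal value is smooth. Without an intercept, the original parameter range helps in all ranking and three-route problems with unequal contrast variances, but can hurt with four or more routes. Finally, we find the largest gain available to any method that is invariant to linear recoding of the features. One decision-blind estimator attains it for all feasible sets at once.

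*Key words:* joint prediction and optimization, regularization, high-dimensional regression, regret, shrinkage

## 1. Introduction

A firm that targets retention offers or dispatches vehicles first predicts outcomes and then optimizes over the predictions. Loke et al. (2020) argue that the balance of bias and variance that suits the first step need not suit the second. Their remedy, decision-driven regularization (DDR), penalizes the prediction loss by the optimal value of the decision problem. That value is computed at a blend of observed and predicted outcomes. They report gains over least squares on data drawn from a linear model, but their theorems do not compare the regret of the two methods.

The hardest case for their thesis is a correctly specified Gaussian model with a linear objective. There is no modelling error to repair, no curvature in the cost, and least squares is the maximum likelihood estimator. Can DDR still do better, by an amount that does not vanish as the data grow? We show that it can when features are numerous, identify the decision problems for which it does, and find the source of the gain.

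### 1.1. Frameworks for Comparing Predictive and Prescriptive Learning

Decision-aware training includes directed regression (Kao et al. 2009), the SPO+ loss (Elmachtoub and Grigas 2022), and joint estimation and robustness optimization, or JERO (Zhu et al. 2022). Under correct specification, comparisons have largely favoured prediction. Hu et al. (2022) show that plug-in policies can converge faster than integrated ones. Elmachtoub et al. (2023) show that, in smooth problems of fixed dimension, the limiting regret of estimate-then-optimize is stochastically smaller. Basu et al. (2021) show that the Gaussian sample-average decision is admissible for linear objectives on compact sets.

Known improvements in fixed dimension include those of Gotoh et al. (2025) and Albert et al. (2025), which are of order $N^{-2}$. From the former we borrow the observation that, if a perturbation has a nonzero first-order effect, either it or its opposite helps. Non-vanishing gains from shrinkage are known when there are many noisy cost coefficients (Gupta and Rusmevichientong 2021, Gupta and Kallus 2022). Those works do not analyze regularization by the optimal value.

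Convex estimators with many features can often be described by implicit fixed-point equations (El Karoui et al. 2013, Loureiro et al. 2021). We use a direct argument that gives an explicit formula and allows constraints across data points. The curvature in this formula is related to that studied by Ziliaskopoulos et al. (2026). Our benchmark estimator is the multivariate shrinkage of Efron and Morris (1972) and Breiman and Friedman (1997). Our obstruction for four routes uses the "propeller" partition of Khot and Naor (2009).

### 1.2. Contributions of this Paper

All results concern linear objectives and the Gaussian model of Assumption 1. Unless stated otherwise, the number of features is proportional to the sample size.

1. **DDR beats least squares.** With separate constraints on each data point, some tuning wins for almost every model. The only exceptional feasible sets are single points and, without an intercept, boxes (Theorem 2). Hold-out validation finds a winning tuning (Corollary 1).
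2. **The effect has an explicit formula.** It holds under any joint constraints with a smooth limiting value (Theorem 1). It determines the sign of the effect in ranking and retention problems, and separates three routes from four (Section 3).
3. **The gain is shrinkage.** No method invariant to linear recoding of the features beats one particular decision-blind estimator (Theorem 3). In a high-noise retention problem DDR attains this bound, with regret that can be an arbitrarily small fraction of that of least squares (Proposition 5).

We know of no earlier proof that DDR has a non-vanishing advantage over least squares under correct specification.

**Organization of Paper.** Section 2 gives the model and the general results. Section 3 solves three examples, and Section 4 concludes. All proofs are in Appendix A.

## 2. Decision-Driven Regularization with Many Features

We treat outcomes as rewards, that is, as negated costs. Each of $N$ data points has features $x_n\in\mathbb R^p$ and observed outcomes
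$$\tilde z_n=b+Wx_n+\epsilon_n\in\mathbb R^d .$$
We consider two specifications. *With an intercept*, $b$ is arbitrary and is fitted. *Without an intercept*, $b=0$ and none is fitted.

**Assumption 1.** *The $x_n\sim\mathcal N(0,\Omega)$ and $\epsilon_n\sim\mathcal N(0,\sigma^2I_d)$ are all independent, and $\Omega\succ0$ is unknown. As $N\to\infty$, the quantities $d$, $b$ and $\Gamma:=W\Omega W^\top$ stay fixed, and one of two regimes holds.*

- *(P) Proportional: $p/N\to\gamma\in(0,1)$ and $\sigma>0$ is fixed. We set $s=\sigma^2\gamma/(1-\gamma)$.*
- *(H) High noise: $p\to\infty$, $p/N\to\gamma=0$, and $\sigma^2p/N\to s\in(0,\infty)$.*

We call $(b,\Gamma)$ the *model*. At a new data point, the least squares prediction has limiting covariance
$$S:=\Gamma+sI .$$

A decision is a matrix $Y$ in a nonempty compact set $\mathcal Y_N\subset\mathbb R^{N\times d}$, with $\|Y\|\le\rho\sqrt N$ for a fixed $\rho$. Matrix norms are Frobenius norms unless marked otherwise. The set may be discrete and may couple the data points. Write
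$$h_N(U)=\max_{Y\in\mathcal Y_N}N^{-1}\langle Y,U\rangle .$$
The problem is *separable* if each row of $Y$ is chosen freely from one compact set $\mathcal Y\subset\mathbb R^d$. We then write $h(u)=\max_{y\in\mathcal Y}\langle y,u\rangle$.

Let $\tilde Z$ have rows $\tilde z_n^\top$. Let $\mathcal V\subset\mathbb R^N$ be the column space of the design, including the vector $\mathbf 1$ if an intercept is fitted. For $\lambda\ge0$ and $\mu\in\mathbb R$, the DDR fitted values solve
$$\min_{V\in\mathcal V^d}\ \frac1{2N}\|\tilde Z-V\|^2+\lambda\,h_N\big(\mu\tilde Z+(1-\mu)V\big).\tag{DDR}$$
This is the model of Loke et al. (2020) with squared loss and a penalty linear in the valuation. Least squares is the case $\lambda=0$. They relate $\mu=0$ to JERO and call $\mu=-1$ the OLS-SPO+ hybrid. They restrict attention to $\mu\le1$, but with a linear objective the program is convex for every real $\mu$.

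The fitted weights are used to predict outcomes at $N$ fresh data points, and the predicted reward is maximized over $\mathcal Y_N$. Ties go to the least-norm maximizer in the convex hull, implemented by randomization if necessary. The *regret* $\mathcal R_N(\lambda,\mu)$ is the expected true reward per point of an oracle who knows $(b,W)$, minus that of this decision.

### 2.1. The Limiting Value Function

For a standard Gaussian $N\times d$ matrix $G$, $a\in\mathbb R^d$ and $T\succeq0$, define
$$F_N(a,T)=\mathbb E\,h_N(\mathbf 1a^\top+GT^{1/2}).$$
The oracle earns $F_N(b,\Gamma)$.

**Assumption 2.** *$F_N$ converges pointwise to a function $F$.*

We call $(a,T)$ *regular* if $T\succ0$ and $F$ is twice continuously differentiable near $(a,T)$. In a separable problem, $F_N=F$ is the integral of the Lipschitz function $h$ against a Gaussian density. It is therefore real analytic on $\{T\succ0\}$, and Assumption 2 and regularity are automatic.

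**Definition 1 (Linear weight).** At a regular point, put
$$\bar y=\nabla_aF,\qquad M=2\nabla_TF,\qquad \Psi=\|\bar y\|^2+\operatorname{tr}(MTM).$$
Without an intercept, we hold $a=0$ and set $\bar y:=0$. A prime denotes the derivative along $T+tI$ at $t=0$.

In a separable problem, the best affine approximation to the optimal decision $\nabla h(U)$, for $U\sim\mathcal N(a,T)$, is $\mathbb E\nabla h(U)+M(U-a)$. The linear weight $\Psi$ is its mean square, with the constant term omitted when there is no intercept. Thus $\Psi'$ measures how this weight responds to added noise.

### 2.2. Properties of DDR

In regime (P), define
$$\mu_*=\frac{\gamma}{1-\gamma},\qquad S_\mu=S+\sigma^2(1-\gamma)(\mu^2-\mu_*^2)\,I\succ0 .$$
The matrix $S_\mu$ is the limiting covariance of the blended training outcomes at the least squares fit. Below, $\bar y$, $M$ and their derivatives are evaluated at $(b,S)$, while $\bar y_\mu$ and $M_\mu$ are evaluated at $(b,S_\mu)$.

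**Theorem 1 (Effect of regularization).** *Suppose Assumptions 1(P) and 2 hold, and that $(b,S)$ and $(b,S_\mu)$ are regular. The regret of least squares converges to*
$$\mathcal R_{\rm LS}=F(b,\Gamma)-\langle b,\bar y\rangle-\operatorname{tr}(\Gamma M).$$
*Moreover, as $\lambda\downarrow0$,*
$$\limsup_{N\to\infty}\big|\mathcal R_N(\lambda,\mu)-\mathcal R_{\rm LS}+\lambda(1-\mu)\,s\,J_\mu\big|=o(\lambda),$$
*where*
$$J_\mu=\operatorname{tr}(MM_\mu)+2\operatorname{tr}(M'SM_\mu)+2\langle\bar y',\bar y_\mu\rangle.\tag{1}$$
*In particular, $J_\mu=J_{-\mu}$ and $J_{\pm\mu_*}=\Psi'(b,S)$.*

We say that DDR *beats* least squares at $(\lambda,\mu)$ if $\limsup_N\mathcal R_N(\lambda,\mu)<\mathcal R_{\rm LS}$. It *loses* if $\liminf_N\mathcal R_N(\lambda,\mu)>\mathcal R_{\rm LS}$. For small $\lambda$, the sign of $(1-\mu)J_\mu$ decides between these whenever it is nonzero.

Our main result identifies the feasible sets for which it is almost always possible to win. A *box* is a product of intervals, possibly degenerate, in some orthonormal basis.

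**Theorem 2 (Beating least squares).** *Consider a separable problem under Assumption 1(P).*

*(a) With an intercept, suppose $\mathcal Y$ has at least two points. For Lebesgue-almost every $(b,\Gamma)$, there are rational $\lambda>0$ and $\mu$ at which DDR beats least squares.*

*(b) Without an intercept, the same holds for almost every $\Gamma$ if $\operatorname{conv}\mathcal Y$ is not a box. If it is a box, DDR does not beat least squares for any $\Gamma$, $\lambda$ and $\mu$.*

The theorem applies, for example, when each data point poses its own shortest path, matching or knapsack problem. It holds however small the positive ratio $\gamma$ is.

To see how large the gain can be, call a method *invariant* if its fitted values lie in $\mathcal V^d$ and depend on the data only through $(\mathcal V,\tilde Z)$. Such a method is unaffected by linear recoding of the features, and it may use $\mathcal Y_N$ in any way. DDR is invariant. So are SPO+ and direct minimization of empirical decision cost, with invariant tie-breaking. Ridge and lasso are not.

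Let $(\tilde b,\tilde W)$ be the least squares weights and $\hat\sigma^2$ the usual variance estimate. Let $Z_c$ be the least squares fitted values, centred if an intercept is fitted. Define
$$\hat s=\frac{\hat\sigma^2p}{N-p},\qquad \hat b=\tilde b,\qquad \hat W=\Big[I-\hat s\big(N^{-1}Z_c^\top Z_c+\tfrac pN\hat sI\big)^{-1}\Big]\tilde W.\tag{2}$$

**Theorem 3 (The largest possible gain).** *Under Assumptions 1 and 2, in either regime, the regret of every invariant method has limit inferior at least*
$$\mathcal R_{\min}=F(b,\Gamma)-F(b,\Gamma S^{-1}\Gamma).$$
*The regret of estimator (2), which does not use $\mathcal Y_N$, converges to $\mathcal R_{\min}$.*

This explains Theorem 2. To first order in $\lambda$, DDR multiplies the slopes by $I-\lambda(1-\mu)M_\mu$ and shifts the intercept. The ideal multiplier is $I-sS^{-1}$. DDR helps when its adjustment moves the decisions toward those of the ideal one.

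If $b=0$ and $\Gamma=gI$, homogeneity of $F$ shows that least squares earns $\frac g{g+s}F(0,S)=F(0,\Gamma S^{-1}\Gamma)$. It is then already optimal, so "almost every" in Theorem 2 cannot be replaced by "every".

### 2.3. Special Cases

**Case of $\mu=-\mu_*$.** At the least squares fit $\hat z_n$, the blend equals $(\hat z_n-\gamma\tilde z_n)/(1-\gamma)$. This is the leave-one-out prediction when all leverages equal $\gamma$. The training valuation then has the same limit as the predicted value on fresh data, which is why (1) reduces to $\Psi'$. The hybrid value $\mu=-1$ has this property when $\gamma=1/2$.

**Case of $\mu<1$.** In the original parameter range, a small regularization weight is not always beneficial.

**Proposition 1.** *Consider a separable problem under Assumption 1(P), and suppose $\Psi(a,T)>\Psi(0,I)$ for some $a$ and $T\succ0$. For every $\mu<1$, there is a nonempty open set of models at each of which DDR loses for all small $\lambda>0$. With an intercept, the hypothesis holds whenever $\mathcal Y$ has at least two points.*

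**Case of $\mu=0$.** In regime (H) we can go beyond small $\lambda$.

**Proposition 2.** *Under Assumptions 1(H) and 2, let $(a_\lambda,A_\lambda)$ minimize*
$$\tfrac12\|a-b\|^2+\tfrac12\|A-S^{1/2}\|^2+\lambda F(a,A^\top A)$$
*over $a\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$, with $a=0$ if there is no intercept. If $(a_\lambda,A_\lambda^\top A_\lambda)$ is regular, then, with $\bar y$ and $M$ evaluated at that point,*
$$\mathcal R_N(\lambda,0)\to F(b,\Gamma)-\langle b,\bar y\rangle-\operatorname{tr}(\Gamma S^{-1/2}A_\lambda M).$$

### 2.4. Calibrating the DDR Model

Enumerate the rational pairs $(\lambda,\mu)$ with $\lambda\ge0$, starting with $(0,0)$. Hold out $\lceil\sqrt N\rceil$ data points and fit DDR on the rest for each of the first $\lceil N^{1/4}\rceil$ pairs. Keep the fit whose decisions earn the largest observed reward on the held-out points.

**Corollary 1.** *For a separable problem under Assumption 1(P), the regret of this procedure has limit superior at most $\mathcal R_{\rm LS}$ at every model. The inequality is strict wherever Theorem 2 provides a winning pair.*

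## 3. Analytical Illustration

The following problems are separable. We call the numbers $\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}$, for $i<j$, the *contrast variances*.

### 3.1. Ranking

Let $\mathcal Y$ consist of the permutations of $(1,\dots,d)$, so that the decision assigns priorities to $d$ items.

**Proposition 3.** *Consider ranking with $d\ge3$, without an intercept, under Assumption 1(P). If the contrast variances are not all equal, then for every $\mu<1$ DDR beats least squares for all small $\lambda>0$. If they are all equal, it does not beat least squares at any tuning.*

### 3.2. Route Choice

Let $\mathcal Y=\{e_1,\dots,e_d\}$, the feasible set in the experiments of Loke et al. (2020).

**Proposition 4.** *Consider route choice without an intercept under Assumption 1(P).*

*(a) For $d=2$, DDR does not beat least squares at any tuning.*

*(b) For $d=3$, the conclusions of Proposition 3 hold.*

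*(c) For $d\ge4$ and every $\mu<1$, there is a nonempty open set of models at each of which DDR loses for all small $\lambda>0$.*

The threshold has a geometric cause. The linear weight is the sum of the squared Gaussian first moments of the regions on which each route wins. For $d\ge4$, three planar sectors have a larger sum than $d$ symmetric cones. The comparisons with least squares in Loke et al. (2020) also use three routes. They involve an intercept, uniform noise and capped costs, so part (b) does not cover those runs.

### 3.3. Retention Offers

Let $d=1$ and $\mathcal Y=\{0,1\}$. The outcome is the net benefit of making an offer, and $b$ is its population average.

**Proposition 5.** *Suppose an intercept is fitted.*

*(a) Under Assumption 1(P), fix $\mu<1$. For all small $\lambda>0$, DDR beats least squares if $b<0$ and loses if $b>0$. For $\mu>1$ the conclusions are reversed.*

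*(b) Under Assumption 1(H), let $b<0$ and $\Gamma>0$. There is a $\lambda>0$ with $\mathcal R_N(\lambda,0)\to\mathcal R_{\min}$. The ratio of this limit to the limiting regret of least squares tends to zero as $\Gamma\downarrow0$.*

For example, take $b=-1$ and $\Gamma=s=1$ in regime (H). The formulas in Appendix A.9 give limiting regret $0.103$ for least squares and $0.058$ for DDR at $\lambda\approx3.5$.

## 4. Conclusion

In Gaussian linear models with many features, the decision problem can improve on least squares even when the model is correct and the objective is linear. This supports the central claim of Loke et al. (2020), with two qualifications. The helpful direction depends on the feasible set and the model, and may call for $\mu>1$. Also, among invariant methods, the whole gain is available from shrinkage that ignores the decision.

We have not obtained the regret at large $\lambda$ in regime (P), or extended the classification in Theorem 2 to joint constraints. Non-Gaussian data and nonlinear costs also remain open.

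## Appendix A. Omitted Proofs

### A.1. Preliminary Lemmas

All methods considered are invariant, so we may recode the features to make $\Omega=I$ and $W=(\Gamma^{1/2},0)$. We use the following notation.

- The feature matrix is $X=(G_1,X_2)$, where $G_1$ has $d$ columns, and $\mathcal E$ is the noise matrix.
- $X_1=(\mathbf 1,G_1)$ with an intercept, and $X_1=G_1$ without one. It has $q$ columns.
- $P$ and $\Pi$ are the orthogonal projections onto $\mathcal V$ and $\operatorname{col}X_1$.
- $Z_0=P\tilde Z=\mathbf 1b^\top+G_1\Gamma^{1/2}+P\mathcal E$ is the least squares fit.

Statements about intercepts are to be omitted when none is fitted.

The function $h_N$ is convex and $\rho/\sqrt N$-Lipschitz. Hence $F_N(a,A^\top A)$ is convex and $\rho$-Lipschitz in $(a,A)$, and $F_N\to F$ locally uniformly. By Jensen's inequality, $F$ is nondecreasing in $T$. Also $F(ca,c^2T)=cF(a,T)$ for $c>0$, which gives
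$$F=\langle a,\bar y\rangle+\operatorname{tr}(TM),\qquad \Psi(ca,c^2T)=\Psi(a,T).\tag{3}$$
The expected test reward given the training data is bounded in absolute value by $\rho(\|b\|^2+\operatorname{tr}\Gamma)^{1/2}$. Estimates of it in probability therefore carry over to expectations.

**Lemma 1.** *(i) Let $G$ be standard Gaussian with a fixed number of columns, let $(a,A^\top A)$ be regular, and put $U=\mathbf 1a^\top+GA$. Suppose $Y\in\operatorname{conv}\mathcal Y_N$ satisfies $N^{-1}\langle Y,U\rangle\ge h_N(U)-\eta-o_P(1)$ for a small $\eta>0$. Then, up to errors $O(\sqrt\eta)+o_P(1)$,*
$$N^{-1}Y^\top\mathbf 1=\bar y(a,A^\top A),\qquad N^{-1}G^\top Y=A\,M(a,A^\top A).$$
*(ii) For weights $(\hat b,\hat W)$, put $\hat S=\hat W\hat W^\top$ and $C=W\hat W^\top$. Uniformly over $(\hat b,\hat S)$ in compact sets of regular points, the expected test reward is*
$$\langle b,\bar y(\hat b,\hat S)\rangle+\operatorname{tr}\big(C\,M(\hat b,\hat S)\big)+o(1).\tag{4}$$

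*Proof.* Put $f(a,A)=F(a,A^\top A)$, whose gradient is $(\bar y,AM)$. By the Gaussian Poincaré inequality, $h_N(\mathbf 1a^\top+GA)$ has variance $O(1/N)$. Its Lipschitz constant in $(a,A)$ is bounded in probability. It therefore converges to $f$ in probability, locally uniformly.

Let $\zeta=N^{-1}(Y^\top\mathbf 1,G^\top Y)$. Since $Y$ remains feasible when $(a,A)$ is perturbed by $\delta$,
$$\langle\zeta,\delta\rangle\le f\big((a,A)+\delta\big)-f(a,A)+\eta+o_P(1)\le\langle\nabla f,\delta\rangle+O(\|\delta\|^2)+\eta+o_P(1),$$
uniformly over small $\delta$. Taking $\delta$ of length $\sqrt\eta$ in the direction $\zeta-\nabla f$ proves (i).

For (ii), write the test predictions as $\mathbf 1\hat b^\top+G\hat S^{1/2}$ and let $Y$ be the test decision. The same feasibility inequality, in expectation and with $\eta=0$, gives
$$\langle\mathbb E\zeta,\delta\rangle\le\langle\nabla f,\delta\rangle+O(\|\delta\|^2)+o(1)$$
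uniformly. Letting $N\to\infty$ and then $\|\delta\|\to0$ shows that $\mathbb E\zeta-(\bar y,\hat S^{1/2}M)\to0$. The conditional mean of the true test outcomes given $G$ is $\mathbf 1b^\top+G\hat S^{-1/2}C^\top$. Its inner product with $Y/N$ gives (4). $\square$

**Lemma 2.** *Let $V$ have a fixed number of columns, all in $\mathcal V$. Suppose it is a function of $(\mathcal V,G_1,\mathcal E)$ and $\|V\|=O_P(\sqrt N)$. Write $V=\mathbf 1a^\top+XB$ and $L=N^{-1}G_1^\top V$. Then, up to $o_P(1)$,*
$$a=N^{-1}V^\top\mathbf 1,\qquad WB=\Gamma^{1/2}L,\qquad B^\top B=L^\top L+\frac{V^\top(I-\Pi)V}{(1-\gamma)N}.$$

*Proof.* Split $B$ into row blocks $B_1,B_2$ matching $G_1,X_2$. Given $G_1$, the matrix $\tilde X_2=(I-\Pi)X_2$ is standard Gaussian in a space of dimension $N-q$. Write $\tilde X_2=QK$, where the orthonormal basis $Q$ depends only on $\operatorname{col}\tilde X_2$.

By rotational invariance, given $(G_1,Q,\mathcal E)$, the matrix $KK^\top$ is orthogonally invariant and has the eigenvalue law of $\tilde X_2^\top\tilde X_2$. It is thus a standard Wishart matrix of size $p-d$ with $N-q$ degrees of freedom. For a standard Wishart matrix $H$ of size $m$ with $n$ degrees of freedom and fixed $\alpha\ne0$, we have $\|\alpha\|^2/\alpha^\top H^{-1}\alpha\sim\chi^2_{n-m+1}$ (Muirhead 1982, Section 3.2). Since $B_2=K^{-1}Q^\top V$, this fact and polarization give
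$$B_2^\top B_2=\frac{V^\top(I-\Pi)V}{(1-\gamma)N}+o_P(1).$$

The coefficients on $X_1$ are $(X_1^\top X_1)^{-1}X_1^\top(V-X_2B_2)$. Given $G_1$, the matrix $\Pi X_2$ is independent of $B_2$, so the second term is $O_P(N^{-1/2})$. Finally, $X_1^\top X_1/N\to I$. $\square$

In both regimes, $\|\Pi\mathcal E\|=o_P(\sqrt N)$ and $N^{-1}\mathcal E^\top(P-\Pi)\mathcal E\to(1-\gamma)sI$. Applying Lemma 2 to $Z_0$ gives, in probability,
$$\tilde b\to b,\qquad W\tilde W^\top\to\Gamma,\qquad\tilde W\tilde W^\top\to S.\tag{5}$$

**Lemma 3.** *In regime (P), on an enlarged probability space, there are $G_2,G_3$ such that $(G_1,G_2,G_3)$ is standard Gaussian and, up to errors of norm $o_P(\sqrt N)$,*
$$(P-\Pi)\mathcal E=\sigma\sqrt\gamma\,G_2,\qquad(I-P)\mathcal E=\sigma\sqrt{1-\gamma}\,G_3 .$$

*Proof.* Let $H$ be the $N\times2d$ matrix formed by the two left-hand sides. Given $G_1$, its law is invariant under rotations of $(\operatorname{col}X_1)^\perp$. Hence $O=H(H^\top H)^{-1/2}$ is a uniform frame in that space.

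We may therefore realize $O$ as the polar factor of $(I-\Pi)(G_2,G_3)$, with $(G_2,G_3)$ standard Gaussian and independent of $G_1$. Then $\sqrt NO=(G_2,G_3)+o_P(\sqrt N)$. The claim follows because $H^\top H/N\to\sigma^2\operatorname{diag}(\gamma I,(1-\gamma)I)$. $\square$

### A.2. Proof of Theorem 1

The formula for $\mathcal R_{\rm LS}$ follows from (4) and (5).

Put $\kappa=\lambda(1-\mu)$ and $U_\mu=Z_0+\mu(I-P)\mathcal E$. The optimality condition for (DDR) is
$$V=Z_0-\kappa PY,$$
where $Y\in\operatorname{conv}\mathcal Y_N$ attains $h_N$ at $U_\mu-\kappa(1-\mu)PY$. Since $\|PY\|\le\rho\sqrt N$, this $Y$ is within $2\rho^2\lambda(1-\mu)^2$ of optimal at $U_\mu$.

By Lemma 3,
$$U_\mu=\mathbf 1b^\top+G_1\Gamma^{1/2}+\sigma\sqrt\gamma\,G_2+\mu\sigma\sqrt{1-\gamma}\,G_3+o_P(\sqrt N).$$
The Gaussian part has row covariance $\Gamma+\sigma^2(\gamma+\mu^2(1-\gamma))I=S_\mu$. By Lemma 1(i), up to $O(\sqrt\lambda)+o_P(1)$,
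$$N^{-1}Y^\top\mathbf 1=\bar y_\mu,\qquad N^{-1}G_1^\top Y=\Gamma^{1/2}M_\mu,\qquad N^{-1}G_2^\top Y=\sigma\sqrt\gamma\,M_\mu .$$

Write $\approx$ for equality up to $O(\lambda^{3/2})+o_P(1)$. We have $PX_1=X_1$ and $(I-\Pi)V=(P-\Pi)(\mathcal E-\kappa Y)$. Hence
$$N^{-1}V^\top\mathbf 1\approx b-\kappa\bar y_\mu,\qquad N^{-1}G_1^\top V\approx\Gamma^{1/2}(I-\kappa M_\mu),\qquad N^{-1}V^\top(I-\Pi)V\approx\sigma^2\gamma(I-2\kappa M_\mu).$$
Lemma 2 now gives
$$\hat b\approx b-\kappa\bar y_\mu,\qquad C\approx\Gamma-\kappa\Gamma M_\mu,\qquad\hat S\approx S-\kappa(M_\mu S+SM_\mu).$$

It remains to differentiate (4). Let $D$ denote the derivative at $(b,S)$ in the direction $Db=-\bar y_\mu$, $DS=-(M_\mu S+SM_\mu)$. The coefficient of $\kappa$ in the reward is
$$\langle b,D\bar y\rangle+\operatorname{tr}(\Gamma\,DM)-\operatorname{tr}(\Gamma M_\mu M).\tag{6}$$
Differentiate the first identity in (3) and compare with $DF=\langle Db,\bar y\rangle+\frac12\operatorname{tr}(M\,DS)$. This gives
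$$\langle b,D\bar y\rangle+\operatorname{tr}(S\,DM)=-\tfrac12\operatorname{tr}(M\,DS)=\operatorname{tr}(SM_\mu M).$$
Since $\Gamma=S-sI$, expression (6) equals $s[\operatorname{tr}(M_\mu M)-\operatorname{tr}DM]$. Finally, $\operatorname{tr}M=2F'$, so symmetry of second derivatives gives
$$\operatorname{tr}DM=2\langle\bar y',Db\rangle+\operatorname{tr}(M'DS)=-2\langle\bar y',\bar y_\mu\rangle-2\operatorname{tr}(M'SM_\mu).$$
Thus (6) equals $sJ_\mu$. The last assertions hold because $S_\mu$ is even in $\mu$ and $S_{\mu_*}=S$. $\square$

### A.3. Proof of Theorem 3

Let $V$ be the fitted values of an invariant method. Let $\mathcal U$ be spanned by the columns of $Z_0$, together with $\mathbf 1$ if an intercept is fitted. The space $\mathcal V\cap\mathcal U^\perp$ has dimension $p-d$. As a function of $(\mathcal V,\tilde Z)$, choose an $N\times d$ matrix $R$ with columns in this space, such that $R^\top R=NI$ and $\operatorname{col}V\subset\mathcal U+\operatorname{col}R$.

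The joint law of $(\mathcal V,\tilde Z,G_1)$ is invariant under orthogonal maps of $\mathbb R^N$, restricted to those fixing $\mathbf 1$ if there is an intercept. Given $(\mathcal V,\tilde Z)$, the law of $G_1$ is therefore invariant under rotations of $\mathcal V\cap\mathcal U^\perp$, since these preserve $(\mathcal V,\tilde Z)$. It follows that
$$\mathbb E\|N^{-1}R^\top G_1\|^2\le d^2/(p-d)\to0,$$
and so $\|\Pi R\|=o_P(\sqrt N)$.

Apply Lemma 2 to $(Z_0,R)$, using $Z_0^\top R=0$. Its slope matrix $B$ satisfies
$$B^\top B\to\operatorname{diag}\big(S,(1-\gamma)^{-1}I\big),\qquad WB\to(\Gamma,0).$$
Given the training data, the method's prediction at a test point $x$ is a function of $B^\top x$. The conditional mean of the true outcome given $B^\top x$ is Gaussian, with mean $b$ and covariance
$$WB(B^\top B)^{-1}B^\top W^\top\to\Gamma S^{-1}\Gamma .$$
Test points are independent, so no decision based on these predictions earns more than $F(b,\Gamma S^{-1}\Gamma)+o_P(1)$. This proves the lower bound.

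For estimator (2), we have $\hat s\to s$ and $N^{-1}Z_c^\top Z_c\to\Gamma+(1-\gamma)sI$. The bracket in (2) thus tends to $I-sS^{-1}=\Gamma S^{-1}$. By (5), the prediction differs from $\mathbb E[b+Wx\mid\tilde Wx]$ by $o_P(1)$ in mean square over $x$. Since $\|Y\|\le\rho\sqrt N$, the expected true and predicted rewards differ by $o_P(1)$. The latter tends to $F(b,\Gamma S^{-1}\Gamma)$. $\square$

### A.4. Proof of Theorem 2

*Step 1: it suffices that $\Psi$ is not constant.* If $\Psi'\equiv0$, then (3) gives
$$\Psi(a,T)=\lim_{t\to\infty}\Psi(a,T+tI)=\Psi(0,I).$$
So if $\Psi$ is not constant, the analytic function $\Psi'$ is nonzero almost everywhere. Fix a model with $\Psi'(b,S)\ne0$.

Replace $S_\mu$ in (1) by $S+\tau I$. The result is analytic in $\tau$ on the half-line where $S+\tau I\succ0$, and is nonzero at $\tau=0$. Its zeros are therefore isolated, and there is a rational $\bar\mu>1$ with $J_{\bar\mu}=J_{-\bar\mu}\ne0$. The factor $1-\mu$ has opposite signs at $\pm\bar\mu$. By Theorem 1, DDR beats least squares at one of these two values for all small $\lambda>0$.

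*Step 2: with an intercept.* For a standard Gaussian vector $g$,
$$\Psi(a,tI)=\|\mathbb E\nabla h(a+\sqrt tg)\|^2+\|\mathbb E[g\,\nabla h(a+\sqrt tg)^\top]\|^2 .$$
If $h$ is differentiable at $a$, this tends to $\|\nabla h(a)\|^2$ as $t\downarrow0$, by dominated convergence.

When $\mathcal Y$ has at least two points, $\nabla h$ is bounded and not almost everywhere constant, so it is not affine. Bessel's inequality is then strict: $\Psi(0,I)<\mathbb E\|\nabla h(g)\|^2$. Hence some point of differentiability $a$ has $\|\nabla h(a)\|^2>\Psi(0,I)$. For this $a$,
$$\Psi(a,tI)>\Psi(0,I)\quad\text{for small }t>0.\tag{7}$$
This proves (a).

*Step 3: without an intercept, constant $\Psi$ forces a box.* Write $\operatorname{conv}\mathcal Y$ as an orthogonal product with as many factors as possible. Then $\Psi$ is a sum of terms, each depending on its own diagonal block of $T$, so each term is constant. It suffices to show that a factor which cannot be split further lies in a space of dimension $k=1$. We work within such a factor.

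The convex function $f(A)=\mathbb Eh(A^\top g)$ on $\mathbb R^{k\times k}$ has gradient $AM$ at invertible $A$. The squared norm of this gradient is the constant $\Psi$, so $f$ is $\sqrt\Psi$-Lipschitz. Convexity gives $f(A+tAM)\ge f(A)+t\Psi$ for $t\ge0$, and the Lipschitz bound gives the reverse inequality.

An average of convex functions is affine only if almost all of them are. Thus $t\mapsto h(u+tMu)$ is affine on $[0,\infty)$ for almost every $u$. At such a $u$ where $h$ is differentiable,
$$h((I+M)u)=\langle\nabla h(u),(I+M)u\rangle .$$
Since $M\succeq0$, the matrix $I+M$ is invertible. It follows that $\nabla h((I+M)u)=\nabla h(u)$ almost everywhere.

The function $u\mapsto h((I+M)u)$ therefore has gradient $(I+M)\nabla h(u)$. Its distributional Hessian is symmetric. In an eigenbasis of $M$, with eigenvalues $m_i$, this says that $(m_i-m_j)\partial_i\partial_jh=0$. So $h$ is additive across the eigenspaces of $M$, and the factor is the product of its projections onto them. As it cannot be split, $M(T)$ is a multiple of $I$ for every $T\succ0$.

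Consequently $F(0,\cdot)$ is constant on positive definite matrices of trace one, and by continuity on semidefinite ones. For a unit vector $u$,
$$F(0,uu^\top)=\frac{h(u)+h(-u)}{\sqrt{2\pi}} .$$
Hence $h(u)+h(-u)=\omega\|u\|$ for a constant $\omega$. If $k\ge2$, then $\omega>0$, since a single point would split. In that case
$$F(0,I/k)=\frac{\omega\,\mathbb E\|g\|}{2\sqrt k}>\frac{\omega\,\mathbb E\sum_i|g_i|}{2k}=\frac\omega{\sqrt{2\pi}},$$
a contradiction. So $k=1$.

*Step 4: boxes.* For a box, the DDR program and the test decision split into $d$ scalar problems along its axes. Each satisfies Assumption 1. In each, least squares attains the bound of Theorem 3, by the observation following that theorem. $\square$

### A.5. Proof of Proposition 1

We have $\Psi(a,T+tI)\to\Psi(0,I)<\Psi(a,T)$ as $t\to\infty$. Hence $\Psi'(a,T_0)<0$ for some $T_0\succ0$. For large $c$, consider the model $b=ca$, $\Gamma=c^2T_0-sI$.

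By homogeneity, $c^2J_\mu$ is expression (1) computed at $(a,T_0)$, with $S_\mu$ replaced by $T_0+O(c^{-2})I$. It therefore tends to $\Psi'(a,T_0)<0$. By continuity, $J_\mu<0$ on an open set of models, and Theorem 1 applies. The last assertion is (7). $\square$

### A.6. Proof of Proposition 2

Let $\mathcal X$ be the full design, $\theta=(a,B)$ the weights, and $\tilde\theta$ their least squares value. Up to a constant, the DDR objective is
$$\frac1{2N}\|\mathcal X(\theta-\tilde\theta)\|^2+\lambda h_N(\mathcal X\theta).$$
Since $p=o(N)$, we have $\mathcal X^\top\mathcal X/N\to I$ in operator norm.

For bounded $\theta$, Gaussian concentration bounds the probability that $|h_N(\mathcal X\theta)-F_N(a,B^\top B)|>\delta$ by $2e^{-cN\delta^2}$. A $\delta$-net of a bounded set of weights has $e^{o(N)}$ points. The objective is therefore within $o_P(1)$, uniformly on bounded sets, of
$$\tfrac12\|\theta-\tilde\theta\|^2+\lambda F(a,B^\top B).\tag{8}$$
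Both minimizers are bounded in probability, and (8) is strongly convex. So they differ by $o_P(1)$.

Write $\tilde W^\top=O\tilde S^{1/2}$, where $O$ has orthonormal columns. Projecting $B$ onto $\operatorname{col}O$ increases neither term of (8), so the minimizer has the form $B=OA$. By (5) and continuity of proximal maps, $(a,A)\to(a_\lambda,A_\lambda)$ and $WO\to\Gamma S^{-1/2}$. Now apply (4). $\square$

### A.7. Proof of Corollary 1

Given the fits, each validation score is unbiased for the corresponding test reward and has variance $O(N^{-1/2})$. The largest of the $\lceil N^{1/4}\rceil$ errors therefore has expectation $O(N^{-1/8})$. Removing $\lceil\sqrt N\rceil$ points does not change $\gamma$. The selected fit is thus asymptotically no worse than the fit at any fixed rational pair, including $(0,0)$ and the pair from Theorem 2. $\square$

### A.8. Proofs of Propositions 3 and 4

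For ranking, $h(u)=\frac{d+1}2\sum_iu_i+\frac12\sum_{i<j}|u_i-u_j|$. For three routes, $h(u)+h(-u)=\frac12\sum_{i<j}|u_i-u_j|$. Put $e_{ij}=e_i-e_j$, $\ell_{ij}^2=e_{ij}^\top Se_{ij}$ and $\bar\ell_{ij}^{\,2}=e_{ij}^\top S_\mu e_{ij}$. In both problems, $F(0,S)=c\sum_{i<j}\ell_{ij}$ for a constant $c>0$. Hence
$$M=c\sum_{i<j}\frac{e_{ij}e_{ij}^\top}{\ell_{ij}},\qquad M'=-c\sum_{i<j}\frac{e_{ij}e_{ij}^\top}{\ell_{ij}^3},\qquad M_\mu=c\sum_{k<l}\frac{e_{kl}e_{kl}^\top}{\bar\ell_{kl}} .$$
The pairs $\{i,j\}$ and $\{k,l\}$ contribute to $J_\mu/c^2$ the amount
$$\frac{(e_{ij}^\top e_{kl})^2}{\ell_{ij}\bar\ell_{kl}}-\frac{2(e_{ij}^\top e_{kl})(e_{ij}^\top Se_{kl})}{\ell_{ij}^3\bar\ell_{kl}} .$$
This vanishes if the pairs are equal or disjoint. For $\{i,j\}$ and $\{i,k\}$, the identity $2e_{ij}^\top Se_{ik}=\ell_{ij}^2+\ell_{ik}^2-\ell_{jk}^2$ reduces it to $(\ell_{jk}^2-\ell_{ik}^2)/(\ell_{ij}^3\bar\ell_{ik})$. Adding the contribution of $\{j,k\}$ gives
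$$J_\mu=c^2\sum_{i<j}\ \sum_{k\ne i,j}\frac{\ell_{jk}^2-\ell_{ik}^2}{\ell_{ij}^3}\Big(\frac1{\bar\ell_{ik}}-\frac1{\bar\ell_{jk}}\Big).$$
The difference $\bar\ell_{ij}^{\,2}-\ell_{ij}^2$ is the same for all pairs, so every term is nonnegative. The sum vanishes only if all the $\ell_{ij}$ are equal. If the contrast variances are not all equal, Theorem 1 therefore gives the claimed improvement.

If they are all equal, the compression of $\Gamma$ to $\mathbf 1^\perp\subset\mathbb R^d$ is a multiple of the identity. The feasible set is the product of a subset of $\mathbf 1^\perp$ and a point, and DDR splits accordingly. Least squares attains the bound of Theorem 3 for the problem in $\mathbf 1^\perp$. This proves Propositions 3 and 4(b). Proposition 4(a) follows from Theorem 2(b), since a segment is a box.

For Proposition 4(c), let $m_d$ be the expected maximum of $d$ independent standard Gaussians. By symmetry, $M(0,I)$ is a multiple of the projection onto $\mathbf 1^\perp$. Its trace is $m_d$ by (3), so
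$$\Psi(0,I)=m_d^2/(d-1).$$

Now let $w_1,w_2,w_3$ be planar unit vectors at angles of $120^\circ$, let $w_j=0$ for $j\ge4$, and let $T$ be their Gram matrix. Realize $\mathcal N(0,T+tI)$ as $(\langle w_j,g\rangle+\sqrt t\,g'_j)_j$, with $(g,g')$ standard Gaussian. Then
$$\Psi(0,T+tI)=\sum_j\big\|\mathbb E[(g,g')\,1\{j\text{ wins}\}]\big\|^2 .$$
As $t\downarrow0$, the winning regions tend to three planar sectors. Each has a first moment of length $\sqrt{\pi/2}\cdot\sqrt3/(2\pi)$, so $\Psi(0,T+tI)\to9/(8\pi)$.

By Proposition 1, it remains to check that $m_d^2<9(d-1)/(8\pi)$ for $d\ge4$. For $d\ge17$, this follows from $m_d^2\le2\log d$. For smaller $d$, use the monotonicity of $m_d$ and the values tabulated by Harter (1961):

| $d$ | 4 | 5 | 6 | 7–8 | 9 | 10–16 |
|---|---|---|---|---|---|---|
| $m_d$ is less than | 1.030 | 1.17 | 1.27 | 1.43 | 1.49 | 1.77 |
| $\sqrt{9(d-1)/(8\pi)}$ exceeds | 1.036 | 1.19 | 1.33 | 1.46 | 1.69 | 1.79 |

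This completes the proof. $\square$

### A.9. Proof of Proposition 5

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With $t=a/\sqrt T$,
$$F(a,T)=a\Phi(t)+\sqrt T\varphi(t),\qquad\bar y=\Phi(t),\qquad M=\varphi(t)/\sqrt T .$$
The function $\psi(t)=\Phi(t)-t\varphi(t)=\int_{-\infty}^tu^2\varphi(u)\,du$ is positive.

(a) Put $t_0=b/\sqrt S$. Then $M'=(t_0^2-1)\varphi(t_0)/(2S^{3/2})$ and $\bar y'=-t_0\varphi(t_0)/(2S)$. Substituting in (1),
$$J_\mu=\frac{t_0\varphi(t_0)}S\,(bM_\mu-\bar y_\mu)=-\frac{t_0\varphi(t_0)}S\,\psi\big(b/\sqrt{S_\mu}\big).$$
This has the sign of $-b$, and Theorem 1 applies.

(b) Put
$$t_*=\frac{b\sqrt S}\Gamma,\qquad\lambda=\frac{-bs}{\Gamma\,\psi(t_*)}>0,\qquad a=b-\lambda\Phi(t_*),\qquad A=\sqrt S-\lambda\varphi(t_*).$$
Then $a=t_*A$. Since $a$ and $t_*$ are negative, $A>0$. Thus $(a,A)$ satisfies the first-order conditions of the strongly convex program in Proposition 2. The limiting reward is
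$$b\Phi(t_*)+\Gamma S^{-1/2}\varphi(t_*)=F(b,\Gamma^2/S),$$
which attains the bound of Theorem 3.

The limiting reward of least squares is $b\Phi(t_0)+\Gamma S^{-1/2}\varphi(t_0)$. As $\Gamma\downarrow0$, its regret tends to $|b|\,\Phi(b/\sqrt s)>0$, whereas $0\le\mathcal R_{\min}\le F(b,\Gamma)\to0$. $\square$
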